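# Monotonic Analysis over the Cone of Convex Bodies: A Monotone John Theorem

Claude

*Autonomous unpublished manuscript*

This paper studies rules that assign to an origin-symmetric convex body $K\subset\mathbb R^n$, $n\ge 2$, an ellipsoid $E(K)$ with $K\subseteq E(K)\subseteq DK$, and that preserve inclusion. On the bodies lying between the unit ball $B$ and $\kappa B$, the best factor $D$ has exact order $(\log\kappa)^{n-1}$ for fixed $n$ as $\kappa\to\infty$. It is $\kappa^{1-o(1)}$ when $n\to\infty$ and $\log\kappa=o(n)$. On the cone of all symmetric bodies, preserving inclusion up to a factor $1+\varepsilon\le 2$ costs a factor $D$ between $(c/\varepsilon)^{n-1}$ and $(C/\varepsilon)^{n-1}$, with absolute constants $c,C>0$. Every rule on this cone with $D$ polynomial in $n$ violates inclusion by a factor of order at least $\sqrt{n/\log n}$.

*Keywords:* Monotonic analysis, John ellipsoid, Increasing maps, IPH maps, Loewner order

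*2020 Mathematics Subject Classification:* 52A27, 52A21, 26A48, 47H07

## 1. Introduction

Ellipsoids are the simplest convex bodies with which one can approximate all the others. By John's theorem [3], the ellipsoid $L(K)$ of least volume containing a symmetric convex body $K\subset\mathbb R^n$ is contained in $\sqrt n\,K$. This construction does not respect the order: $K\subseteq K'$ yields $L(K)\subseteq\sqrt n\,L(K')$, but not $L(K)\subseteq L(K')$.

Monotonic Analysis [9] has a standard remedy for such a defect. Dutta, Martínez-Legaz and Rubinov [1] developed the theory of *increasing and co-radiant* (ICR) functions, including the *increasing and positively homogeneous* (IPH) ones, over cones whose order need not be generated by the cone itself. Convex bodies ordered by inclusion form such a cone. It follows from [1, Theorem 4.7] that a scalar function satisfying the ICR inequality up to a factor $\Lambda$ lies within the factor $\Lambda$ of an ICR function. The correction is a supremum, however, and ellipsoids do not form a lattice (Kadison [4]). So the scalar theory leaves open whether John's theorem has an order-preserving version, and at what price.

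The closest earlier work known to us concerns a single increasing sequence of bodies. Makarychev, Manoj and Ovsiankin [7] enclose the symmetric convex hulls of a stream of points in nested ellipsoids. Their final approximation factor is $O(\sqrt{n\log(\kappa+1)})$, where $\kappa$ is the ratio of circumradius to inradius; see also Woodruff and Yasuda [10]. The ellipsoid of [7] depends on the order of arrival of the points, and not only on the body. Another failure of monotonicity, that of the determinant of the covariance matrix, was found by Rademacher [8]. We know of no earlier bounds for the problem considered here, which concerns all possible choices of an ellipsoid.

Let $n\ge2$, and let $D_n(\kappa)$ be the best approximation factor of an inclusion-preserving choice on the symmetric bodies between the unit ball $B$ and $\kappa B$. Our main result (Theorem 4.4) is
$$
\left(\frac{\log\kappa}{20n}\right)^{n-1}\le D_n(\kappa)\le 4e^n\bigl(56(1+\log\kappa)\bigr)^{n-1}.
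$$
Thus no factor depending only on the dimension is possible, even in the plane, and the exact exponent of $\log\kappa$ is $n-1$. If inclusion has to be preserved only up to a factor $1+\varepsilon\le2$, all symmetric bodies can be treated at once. The best approximation factor then lies between $(250\varepsilon)^{-(n-1)}$ and $4(4/\varepsilon)^{n-1}$.

In high dimensions the obstruction is stronger (Theorems 5.2 and 5.3). If $\kappa$ is polynomially bounded in $n$, the constant choice $\kappa B$ is optimal up to a constant factor. Moreover, among choices on all symmetric bodies with a polynomial approximation factor, the defect $\sqrt n$ of $L$ is optimal up to $O(\sqrt{\log n})$. We do not determine the best dependence on $n$ of the constants in the display above.

Section 2 contains the definitions and a symmetrization argument. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 deals with high dimensions. In Section 6 we show that the optimal order is attained by IPH maps, and we find the cost of a monotone supremum for positive definite matrices.

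Throughout, logarithms are natural, $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. We write $P\preceq Q$ if $Q-P$ is positive semidefinite. Except in Remark 4.5, bodies and ellipsoids are symmetric about the origin.

## 2. Preliminaries: ellipsoid rules and their properties

Let $\mathcal K^n$ be the set of compact convex sets $K=-K\subset\mathbb R^n$ with nonempty interior. The Minkowski gauge and the support function of $K$ are denoted by $\|\cdot\|_K$ and $h_K$. Identifying $K$ with $h_K$ makes $(\mathcal K^n,\subseteq)$ an ordered cone satisfying Assumptions 2.1–2.4 of [1]. For $\kappa\ge1$ we put
$$
\mathcal K^n_\kappa:=\{K\in\mathcal K^n: B\subseteq K\subseteq\kappa B\}.
$$
Every ellipsoid has the form $E=Q^{1/2}B$ for a unique positive definite $Q$, called its *matrix*. One has $h_E(u)^2=\langle Qu,u\rangle$, so inclusion of ellipsoids corresponds to the order $\preceq$.

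**Definition 2.1.** A *rule* on a family $\mathcal F\subseteq\mathcal K^n$ is a map $E$ from $\mathcal F$ to the ellipsoids of $\mathbb R^n$. The matrix of $E(K)$ is denoted by $Q(K)$. The rule has *distortion at most* $D$ if $K\subseteq E(K)\subseteq DK$ for all $K\in\mathcal F$. Given $\Lambda\ge1$, it is *$\Lambda$-increasing* if
$$
K\subseteq K'\implies E(K)\subseteq\Lambda E(K')\qquad(K,K'\in\mathcal F),
$$
and it is *increasing* if this holds with $\Lambda=1$. A rule on $\mathcal K^n$ is *equivariant* if $E(gK)=gE(K)$ for all $K$ and all $g\in O(n)$.

**Definition 2.2.** $D_n(\kappa)$ is the infimum of the distortions of increasing rules on $\mathcal K^n_\kappa$, and $\Delta_n(\Lambda)$ is the infimum of the distortions of $\Lambda$-increasing rules on $\mathcal K^n$.

No regularity of a rule is assumed. The constant rule gives $D_n(\kappa)\le\kappa$. The cube gives $\Delta_n(\Lambda)\ge\sqrt n$, and by John's theorem equality holds for $\Lambda\ge\sqrt n$.

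The truncation $K^\kappa:=\operatorname{conv}(B\cup K)\cap\kappa B$ maps $\mathcal K^n$ onto $\mathcal K^n_\kappa$ and fixes every member of the latter. It commutes with $O(n)$. It is also ICR: it is increasing, and $(tK)^\kappa\supseteq tK^\kappa$ for $0<t\le1$. An increasing rule on $\mathcal K_\kappa^n$ extends to an increasing rule on $\mathcal K^n$ by $K\mapsto E(K^\kappa)$.

**Proposition 2.3.** *Let $A$ be either the identity of $\mathcal K^n$ or the map $K\mapsto K^\kappa$. If some $\Lambda$-increasing rule on $\mathcal K^n$ satisfies*
$$
A(K)\subseteq E(K)\subseteq D\,A(K)\qquad(K\in\mathcal K^n),\tag{1}
$$
*then so does some equivariant $\Lambda$-increasing rule.*

**Proof.** Let $r$ be the inradius of $K$. For $0<\delta<r/\sqrt n$ put $K_\delta:=\operatorname{conv}(K\cap\delta\mathbb Z^n)$ and $t:=1-\delta\sqrt n/r$. A cube of the lattice $\delta\mathbb Z^n$ that meets $tK$ is contained in $K$, so $tK\subseteq K_\delta\subseteq K$.

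The map $g\mapsto(gK)_\delta$ on $O(n)$ takes finitely many values, each on a Borel set. Using the Haar probability measure we may therefore define
$$
Q_\delta(K):=\int_{O(n)}g^{\mathsf T}Q\bigl((gK)_\delta\bigr)\,g\,dg .
$$
Wherever these matrices are defined, $Q_\delta(gK)=gQ_\delta(K)g^{\mathsf T}$, and $K\subseteq K'$ implies $Q_\delta(K)\preceq\Lambda^2Q_\delta(K')$. Since $A$ is ICR and commutes with $O(n)$,
$$
t^2h_{A(K)}(u)^2\le\langle Q_\delta(K)u,u\rangle\le D^2h_{A(K)}(u)^2 .
$$
The limit of $Q_{1/m}(K)$ along a fixed free ultrafilter on $\mathbb N$ is the matrix of the required rule. □

If $E$ is equivariant and $K$ is invariant under changes of signs of the coordinates, then $Q(K)$ is diagonal.

## 3. The triangular approach

Fix a flag of subspaces $\{0\}=F_0\subset F_1\subset\dots\subset F_m=\mathbb R^n$. With $K\in\mathcal K^n$ we associate the seminorms
$$
N_i(x):=\min\{\|x+z\|_K:z\in F_{i-1}\},
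$$
as in the basis reduction of Lovász and Scarf [6]. Primes will mark the objects associated with a second body $K'$. If $K\subseteq K'$ then $N_i'\le N_i$.

The transition matrix between two bases adapted to the flag is block triangular. A classical diagonal scaling [2, Lemma 5.6.10] makes its off-diagonal part small. This already produces almost increasing rules.

**Proposition 3.1.** *Let $k\ge1$ be an integer, $0<\varepsilon\le1$ and $T:=(k+1)(1+k/\varepsilon)$. Then*
$$
\Delta_n(\sqrt k+\varepsilon)\le4k\,T^{\lceil n/k\rceil-1}.
$$

**Proof.** Take a flag with $m=\lceil n/k\rceil$ and $k_j:=\dim F_j/F_{j-1}\le k$. Apply John's theorem to the norm $N_j$ on $F_j/F_{j-1}$, and lift each vector of the resulting basis to a representative of least $\|\cdot\|_K$-norm. We obtain a linear map $V_j:\mathbb R^{k_j}\to F_j$ with
$$
|c|\le N_j(V_jc)\le\sqrt k\,|c|,\qquad\|V_jc\|_K\le k|c| .
$$
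If $x=\sum_{i\le j}V_ic_i$, then
$$
|c_i|\le N_i\Bigl(x-\sum_{s>i}V_sc_s\Bigr)\le\|x\|_K+k\sum_{s>i}|c_s|.
$$
Downward induction on $i$ gives
$$
|c_i|\le(k+1)^{j-i}\|x\|_K .\tag{2}
$$
Put $W(c_1,\dots,c_m):=\sum_jT^{m-j}V_jc_j$ and $E(K):=2WB$. Let $\rho:=(k+1)/T=\varepsilon/(k+\varepsilon)\le1/2$.

For $x\in K$, (2) yields $|W^{-1}x|\le\sum_{s\ge0}\rho^s\le2$. For $c\in B$ we have $\|Wc\|_K\le k\sum_jT^{m-j}\le2kT^{m-1}$. Hence the distortion is at most $4kT^{m-1}$.

Let $K\subseteq K'$ and write $V_j=\sum_{i\le j}V_i'C_{ij}$. The blocks of $(W')^{-1}W$ are $T^{i-j}C_{ij}$. We have $|C_{jj}c|\le N'_j(V_jc)\le\sqrt k|c|$, while (2) for $K'$ gives $\|C_{ij}\|\le k(k+1)^{j-i}$. The operator norm of a matrix supported on one block diagonal is the largest norm of its blocks. Therefore
$$
\|(W')^{-1}W\|\le\sqrt k+k\sum_{s\ge1}\rho^s=\sqrt k+\varepsilon .\qquad\square
$$

To get an exactly increasing rule we need a basis whose motion, as $K$ grows, is bounded by the increment of a function of $K$. For the rest of this section $F_i:=\operatorname{span}(e_1,\dots,e_i)$ and $a_i:=1/N_i(e_i)$. Then $a_i$ increases with $K$, the seminorm $N_i$ depends only on the coordinates $i,\dots,n$, and
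$$
N_{i+1}(x)=\min_tN_i(x+te_i),\qquad N_i(x)=|x_i|/a_i\quad\text{for }x\in F_i.
$$

**Lemma 3.2.** *Let $N$ be a seminorm, $N(e)=1/a>0$ and $r>0$. Call $y$ admissible if $\min_tN(y+te)\le r/2$, and put $I(y):=\{t:N(y+te)\le r\}$.*

1) *If $y$ is admissible, then $I(y)$ is a compact interval with half-length in $[ra/2,ra]$.*

2) *If $y$ and $y+z$ are admissible, then corresponding endpoints of $I(y)$ and $I(y+z)$ differ by at most $3aN(z)$.*

**Proof.** *1)* The interval contains all points within $ra/2$ of a minimizer, and any two of its points satisfy $|t-t'|/a\le2r$.

*2)* Let $\eta:=N(z)$, let $t\in I(y)$, and let $t_0$ minimize $f(s):=N(y+z+se)$. Then $f(t)\le r+\eta$ and $f(t_0)\le r/2$, so $|t-t_0|\le a(3r/2+\eta)$. Put $\theta:=\eta/(r/2+\eta)$. By convexity $(1-\theta)t+\theta t_0\in I(y+z)$, and this point is within $3a\eta$ of $t$. Exchanging $y$ and $y+z$ completes the proof. □

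We construct $v_j\in F_j$ one coordinate at a time, in the fibrewise manner of Knothe's map [5]. Put $y_{jj}:=a_je_j$ and $w_{jj}:=a_j$. For $i=j-1,\dots,1$, let $\mu_{ij}$ and $w_{ij}$ be the midpoint and the half-length of
$$
\{t:N_i(y_{i+1,j}+te_i)\le2^{j-i}\},\tag{3}
$$
and put $y_{ij}:=y_{i+1,j}+\mu_{ij}e_i$. By induction, $y_{i+1,j}$ is admissible for $N=N_i$, $e=e_i$ and $r=2^{j-i}$. The vectors $v_j:=y_{1j}$ form a basis, and
$$
N_i(v_j)\le2^{j-i},\qquad0<w_{ij}\le2^{j-i}a_i\qquad(i\le j).\tag{4}
$$
Finally, define
$$
\xi_{ij}:=\log a_i+\frac{w_{ij}}{2^{j-i}a_i}\qquad(i\le j).
$$

**Proposition 3.3.** *If $K\subseteq K'$ and $i\le j$, then*
$$
N_i'(v_j'-v_j)\le\sum_{s=i}^j7^{s-i}\,2^{j-s}\,(\xi'_{sj}-\xi_{sj}).
$$

**Proof.** We omit the subscripts of $a_i$, $\mu_{ij}$, $w_{ij}$ and $\xi_{ij}$. By (4) and $0\le1-a/a'\le\log(a'/a)$,
$$
\frac{w'-w}{a'}=\frac{w'}{a'}-\frac wa+\frac wa\Bigl(1-\frac a{a'}\Bigr)\le2^{j-i}(\xi'-\xi).
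$$
For $i=j$ the left-hand side equals $N_j'(v_j'-v_j)$. By downward induction it thus suffices to prove, for $i<j$, that
$$
N'_i(v_j'-v_j)\le7\eta+\frac{w'-w}{a'},\qquad\eta:=N'_{i+1}(v_j'-v_j).\tag{5}
$$
Let $y:=y_{i+1,j}$ and $y':=y'_{i+1,j}$. Choose $\zeta\in\mathbb R$ such that $z:=y'-y+\zeta e_i$ satisfies $N_i'(z)=\eta$. We use Lemma 3.2 with $N=N_i'$, $e=e_i$ and $r=2^{j-i}$. Both $y$ and $y+z$ are admissible, the former because $N_i'\le N_i$.

The interval $I(y+z)$ has midpoint $\mu'-\zeta$ and half-length $w'$. Let $\mu''$ and $w''$ be the midpoint and the half-length of $I(y)$. The lemma gives
$$
|\mu'-\zeta-\mu''|\le3a'\eta,\qquad w''\le w'+3a'\eta .
$$
Moreover, $I(y)$ contains the interval (3), so $|\mu''-\mu|\le w''-w$. Consequently
$$
|\mu'-\zeta-\mu|\le6a'\eta+w'-w.
$$
Since $y'_{ij}-y_{ij}=z+(\mu'-\zeta-\mu)e_i$, inequality (5) follows. □

**Lemma 3.4.** *If $x=\sum_{i\le j}c_iv_i$, then $|c_i|\le\sum_{m=i}^j4^{m-i}N_m(x)$.*

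**Proof.** By (4),
$$
|c_i|=N_i\Bigl(x-\sum_{s>i}c_sv_s\Bigr)\le N_i(x)+\sum_{s>i}2^{s-i}|c_s| .
$$
The claim follows by downward induction, since $\sum_{s=i+1}^m2^{s-i}4^{m-s}\le4^{m-i}$. □

**Theorem 3.5.** *For every $\kappa\ge1$ there is an increasing rule on $\mathcal K^n_\kappa$ with distortion at most $4e^n(56(1+\log\kappa))^{n-1}$.*

**Proof.** Put $T:=56(1+\log\kappa)$. Let $W$ be the matrix with columns $T^{n-j}v_j$, and define
$$
\Phi(K):=\sum_{i<j}\ \sum_{i\le m\le s\le j}T^{i-j}\,4^{m-i}\,7^{s-m}\,2^{j-s}\,\xi_{sj},\qquad E(K):=2e^{\Phi(K)}\,WB .
$$

Let $K\subseteq K'$ and write $v_j-v_j'=\sum_{i\le j}c_{ij}v_i'$. The matrix $(W')^{-1}W$ is upper triangular. Its diagonal entries are $a_j/a_j'\in(0,1]$, and its entries above the diagonal are $T^{i-j}c_{ij}$. Lemma 3.4 for $K'$ and Proposition 3.3 give
$$
\|(W')^{-1}W\|\le1+\sum_{i<j}T^{i-j}|c_{ij}|\le1+\Phi(K')-\Phi(K)\le e^{\Phi(K')-\Phi(K)} .
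$$
Hence $E(K)\subseteq E(K')$.

It remains to estimate the distortion. For $x\in K$, Lemma 3.4 yields $|W^{-1}x|\le\frac43\sum_{k\ge0}(4/T)^k\le2$. For $c\in B$, (4) yields $\|Wc\|_K\le\sum_jT^{n-j}2^{j-1}\le2T^{n-1}$. Thus
$$
K\subseteq2WB\subseteq4T^{n-1}K .
$$
For $K\in\mathcal K^n_\kappa$ we have $1\le a_s\le\kappa$, so $0\le\xi_{sj}\le1+\log\kappa$. The sum defining $\Phi$ has at most $n(k+1)^2$ terms with $j-i=k$. Each of them has a coefficient at most $(7/T)^k\le8^{-k}/(1+\log\kappa)$. Therefore
$$
0\le\Phi(K)\le n\sum_{k\ge1}(k+1)^28^{-k}\le n,
$$
which gives the stated bound. □

## 4. The rotation approach

We begin in the plane, with bodies that can be turned slightly at the cost of doubling either their length or their width, the other one being kept. For $0<b\le a$ let $\gamma:=\arcsin(b/a)$ and
$$
X(b,a):=\bigl\{z\in\mathbb R^2:\ |z|\le a,\ \ |z_1\cos\varphi+z_2\sin\varphi|\le b\ \text{ for all }|\varphi|\le\gamma/2\bigr\}.
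$$
This convex body is invariant under changes of signs. With $\Pi(b,a):=[-b,b]\times[-a,a]$, the definition gives
$$
\tfrac12\Pi(b,a)\subseteq X(b,a)\subseteq\Pi(b,a).\tag{6}
$$
Let $R_\theta$ denote the rotation by the angle $\theta$.

**Lemma 4.1.** *If $2b\le a$ and $0\le\theta\le\gamma/4$, then $R_\theta X(b,a)\subseteq X(b,2a)\cap X(2b,a)$.*

**Proof.** Let $\rho:=|z|$, and let $\psi\in[0,\pi/2]$ be the angle between the line through $z$ and the second axis. Then $z\in X(b,a)$ if and only if either $\rho\le b$, or
$$
b<\rho\le a\quad\text{and}\quad\psi+\gamma/2\le\arcsin(b/\rho).
$$
The rotation preserves $\rho$ and changes $\psi$ by at most $\theta$. By convexity of $\arcsin$ on $[0,1]$, the angles $\gamma_-:=\arcsin(b/(2a))$ and $\gamma_+:=\arcsin(2b/a)$ satisfy $\gamma_-\le\gamma/2$ and $\gamma_+\ge2\gamma$. The inclusion in $X(b,2a)$ follows from $\theta+\gamma_-/2\le\gamma/2$.

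For the other inclusion let $z\in X(b,a)$ with $\rho>2b$. The function $\arcsin(2t)-\arcsin t$ is increasing, so $\arcsin(2b/\rho)-\arcsin(b/\rho)\ge\gamma_+-\gamma$. Hence
$$
\psi+\theta+\frac{\gamma_+}2\le\arcsin\frac b\rho-\frac\gamma4+\frac{\gamma_+}2\le\arcsin\frac{2b}\rho+\frac{3\gamma}4-\frac{\gamma_+}2\le\arcsin\frac{2b}\rho .\qquad\square
$$

The next proposition shows that, on average over $\ell$ scales, an increasing rule must inflate a short side about $\ell$ times more than a long side.

**Proposition 4.2.** *Let $E$ be an equivariant $\Lambda$-increasing rule on $\mathcal K^2$, and put $\sigma_k(b,a):=h_{E(\Pi(b,a))}(e_k)$. For every $t>0$ and every integer $\ell\ge1$,*
$$
\sum_{i=0}^{\ell-1}\frac{2^it}{\sigma_1(2^it,\,2^{2\ell+1}t)}\le\frac{20\Lambda^{4\ell}}{\ell}\sum_{j=0}^{\ell-1}\frac{2^{\ell+j}t}{\sigma_2(t/2,\,2^{\ell+j}t)} .
$$

**Proof.** For $0\le i,j\le\ell$ put $b_i:=2^it$, $a_j:=2^{\ell+1+j}t$ and $X_{ij}:=X(b_i,a_j)$. Write
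$$
\Lambda^{4(i+j)}Q(X_{ij})=\operatorname{diag}(p_{ij},q_{ij}).
$$
Fix $i,j<\ell$ and abbreviate $p:=p_{ij}$, $q:=q_{ij}$, $p':=p_{i,j+1}$, $q':=q_{i+1,j}$.

The body $Y:=X_{i,j+1}\cap X_{i+1,j}$ is invariant under changes of signs, so $Q(Y)$ is diagonal. We bound its first entry using $Y\subseteq X_{i,j+1}$ and its second entry using $Y\subseteq X_{i+1,j}$. With Lemma 4.1 and equivariance, this gives
$$
R_\theta\operatorname{diag}(p,q)R_\theta^{\mathsf T}\preceq\Lambda^{4(i+j)+2}Q(Y)\preceq\operatorname{diag}(p',q')\tag{7}
$$
for $0\le\theta\le\frac14\arcsin(b_i/a_j)$. Taking $\theta=0$ we get $p\le p'$ and $q\le q'$.

The difference of the outer matrices in (7) has determinant
$$
(p'-p)(q'-q)-(q-p)(q'-p')\sin^2\theta,
$$
which must be nonnegative. For the largest allowed $\theta$ we have $\sin\theta\ge b_i/(4a_j)$.

Define the nonnegative numbers
$$
\alpha_{ij}:=\frac{p_{i,j+1}-p_{ij}}{p_{i\ell}},\qquad\beta_{ij}:=q_{0j}\Bigl(\frac1{q_{ij}}-\frac1{q_{i+1,j}}\Bigr),\qquad\omega_{ij}:=\frac{b_i}{\sqrt{p_{i\ell}}}\cdot\frac{\sqrt{q_{0j}}}{a_j}.
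$$
In the rest of the proof all indices of summation run from $0$ to $\ell-1$. By telescoping, $\sum_j\alpha_{ij}\le1$ and $\sum_i\beta_{ij}\le1$.

If $p_{i\ell}\le q_{0j}/2$, then $p\le p'\le q/2\le q'/2$, so $(q-p)(q'-p')\ge qq'/4$. The determinant inequality then yields $\alpha_{ij}\beta_{ij}\ge\omega_{ij}^2/64$, whence $\omega_{ij}\le4(\alpha_{ij}+\beta_{ij})$. If $p_{i\ell}>q_{0j}/2$, then $\omega_{ij}\le\sqrt2\,b_i/a_j$.

Since $\sum_{i,j}b_i/a_j\le1$, we conclude that
$$
\Bigl(\sum_i\frac{b_i}{\sqrt{p_{i\ell}}}\Bigr)\Bigl(\sum_j\frac{\sqrt{q_{0j}}}{a_j}\Bigr)=\sum_{i,j}\omega_{ij}\le8\ell+\sqrt2\le10\ell .
$$
By the Cauchy–Schwarz inequality,
$$
\sum_i\frac{b_i}{\sqrt{p_{i\ell}}}\le\frac{10}\ell\sum_j\frac{a_j}{\sqrt{q_{0j}}} .
$$
Finally, (6) gives $\sqrt{p_{i\ell}}\le\Lambda^{4\ell-1}\sigma_1(b_i,a_\ell)$ and $\sqrt{q_{0j}}\ge\Lambda^{-1}\sigma_2(t/2,a_j/2)$. Substituting these bounds completes the proof. □

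In $\mathbb R^n$ the long side of one coordinate plane can serve as the short side of the next one, so the losses multiply. Fix $\ell$ and put $t_k:=2^{(k-1)\ell+1}$. For $1\le k\le n$ and $0\le i<\ell$, let $\Pi_{k,i}$ be the coordinate box whose $m$-th half-side is
$$
t_m/2\quad(m<k),\qquad2^it_k\quad(m=k),\qquad2t_{m+1}\quad(m>k).
$$
The $m$-th half-side lies in $[1,2^{m\ell+2}]$, so $B\subseteq\Pi_{k,i}\subseteq2^{n\ell+3}B$.

**Proposition 4.3.** *Let $E$ be an equivariant $\Lambda$-increasing rule on $\mathcal K^n$ such that $\Pi_{k,i}\subseteq E(\Pi_{k,i})\subseteq D\,\Pi_{k,i}$ for all $k$ and $i$. Then*
$$
D\ge\Bigl(\frac{\ell}{20\Lambda^{4\ell}}\Bigr)^{n-1}.
$$

**Proof.** Put
$$
S_k:=\sum_{i=0}^{\ell-1}\frac{2^it_k}{h_{E(\Pi_{k,i})}(e_k)} .
$$
Fix $k<n$. Place a planar body $X$ in the coordinates $k,k+1$ and multiply it by the intervals of half-lengths $t_m/2$ for $m<k$ and $2t_{m+1}$ for $m>k+1$. Apply $Q$ to the product and take the principal submatrix with indices $k,k+1$. This defines an equivariant $\Lambda$-increasing rule on $\mathcal K^2$.

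Since $2^\ell t_k=t_{k+1}$ and $2^{2\ell+1}t_k=2t_{k+2}$, Proposition 4.2 with $t=t_k$ reads
$$
S_k\le\frac{20\Lambda^{4\ell}}{\ell}S_{k+1}.
$$
The hypothesis gives $S_1\ge\ell/D$ and $S_n\le\ell$, and the result follows. □

We can now prove the main theorem.

**Theorem 4.4.** *Let $n\ge2$, $\kappa\ge1$ and $0<\varepsilon\le1$. Then*
$$
\Bigl(\frac{\log\kappa}{20n}\Bigr)^{n-1}\le D_n(\kappa)\le4e^n\bigl(56(1+\log\kappa)\bigr)^{n-1},\tag{8}
$$
$$
\Bigl(\frac1{250\,\varepsilon}\Bigr)^{n-1}\le\Delta_n(1+\varepsilon)\le4\Bigl(\frac4\varepsilon\Bigr)^{n-1}.\tag{9}
$$
*In particular, no increasing rule on $\mathcal K^n$ has finite distortion.*

**Proof.** The upper bounds follow from Theorem 3.5 and from Proposition 3.1 with $k=1$.

The lower bound in (8) is trivial if $\log\kappa\le20n$. Otherwise take $\ell:=\lceil(\log\kappa)/n\rceil$. Then $n\ell+3\le\log\kappa+n+3\le\log_2\kappa$, so all the boxes $\Pi_{k,i}$ belong to $\mathcal K^n_\kappa$. Given an increasing rule on $\mathcal K^n_\kappa$, extend it by truncation and apply Propositions 2.3 and 4.3 with $\Lambda=1$.

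The lower bound in (9) is trivial if $\varepsilon\ge1/250$. Otherwise take $\ell:=\lceil1/(4\varepsilon)\rceil$ and $\Lambda:=1+\varepsilon$. Then $\Lambda^{4\ell}\le e^{1+4\varepsilon}<3$, so $20\Lambda^{4\ell}/\ell\le240\varepsilon$. Apply the same two propositions, with $A$ the identity. □

**Remark 4.5.** Symmetry is not essential in (8). Consider all convex bodies between $B$ and $\kappa B$, allow ellipsoids with arbitrary centres, and require that $E(K)$ contain $K$ and lie in a translate of $DK$. The best $D$ for increasing rules then lies between $D_n(\kappa)$ and $(n+1)D_n(\kappa)$.

For the lower bound, restrict to symmetric bodies and replace $E$ by $\frac12(E-E)$. For the upper bound use $2E(\frac12(K-K))$ and the fact that $K-K$ lies in a translate of $(n+1)K$.

## 5. High dimensions

When the dimension is large, a different mechanism appears. The diagonal of a cube is much longer than its edge, but an equivariant rule gives the same semi-axis to both directions.

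**Proposition 5.1.** *Let $k,m$ be positive integers with $km\le n$. Then*
$$
D_n(\kappa)\ge\frac{\min\{\kappa,k^{m/2}\}}{3^{m-1}},\qquad\Delta_n(\Lambda)\ge\frac{k^{m/2}}{(3\Lambda)^{m-1}} .
$$

**Proof.** By Proposition 2.3 it suffices to consider an equivariant $\Lambda$-increasing rule satisfying (1). For the first inequality $A$ is the truncation and $\Lambda=1$. For the second one $A$ is the identity, and we set $\kappa:=+\infty$.

Choose $m$ disjoint blocks of $k$ coordinates. Let $\Pi$ be the box with half-sides $k^{(j-1)/2}$ in the $j$-th block and $1$ in the remaining coordinates. By equivariance, $Q(t\Pi)$ is diagonal, with a constant entry $\sigma_j(t)^2$ on the $j$-th block.

Let $d_j$ be the unit vector with entries $k^{-1/2}$ on that block. For $j<m$ let $e$ be a coordinate vector of block $j+1$. The reflection
$$
gx:=x-\langle x,d_j-e\rangle(d_j-e)
$$
exchanges $d_j$ and $e$. For $x\in\Pi$ we have $|\langle x,d_j-e\rangle|\le2k^{j/2}$, while $\|d_j-e\|_\Pi=k^{-j/2}$. Hence $g\Pi\subseteq3\Pi$, and so $gE(t\Pi)\subseteq\Lambda E(3t\Pi)$.

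Evaluating support functions at $d_j$ gives $\sigma_{j+1}(t)\le\Lambda\sigma_j(3t)$. Since $A(K)\subseteq K$ whenever $K\supseteq B$, it follows that
$$
\sigma_m(1)\le\Lambda^{m-1}\sigma_1(3^{m-1})\le(3\Lambda)^{m-1}D .
$$
On the other hand $\min\{\kappa,k^{m/2}\}\,d_m\in A(\Pi)$, so $\sigma_m(1)\ge\min\{\kappa,k^{m/2}\}$. □

**Theorem 5.2.** *The following statements hold:*

(*1*) *For each $p>0$ and all sufficiently large $n$, one has $9^{-p}\kappa\le D_n(\kappa)\le\kappa$ whenever $1\le\kappa\le n^p$.*

(*2*) *If $0<\delta<1$, $\kappa\ge1$ and $n\ge\lceil9^{1/\delta}\rceil(1+\log\kappa)$, then $\kappa^{1-\delta}\le D_n(\kappa)\le\kappa$.*

**Proof.** Only the lower bounds need a proof, and both come from Proposition 5.1.

(*1*) Take $m:=\lfloor2p\rfloor+1$ and $k:=\lfloor n/m\rfloor$. Then $3^{m-1}\le9^p$, and $k^{m/2}\ge n^p$ for large $n$.

(*2*) We may assume $\kappa>1$. Take $k:=\lceil9^{1/\delta}\rceil$ and $m:=\lceil2\log\kappa/\log k\rceil$. Then $m\le1+\log\kappa$, so $km\le n$. Also $k^{m/2}\ge\kappa$ and $3^{m-1}\le\kappa^{\log9/\log k}\le\kappa^\delta$. □

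The next theorem covers the range between (9) and John's theorem, up to a factor of order $\log\Lambda$ in the exponent.

**Theorem 5.3.** *Let $n\ge2$ and $\Lambda\ge2$. Then*
$$
2^{\,n/(37\Lambda^2)}\le\Delta_n(\Lambda)\le4\Lambda^{2+32n/\Lambda^2}.
$$
*The lower bound holds for all $\Lambda\ge1$. Hence a $\Lambda$-increasing rule on $\mathcal K^n$ with distortion at most $n^p$ satisfies*
$$
\Lambda\ge\sqrt{\frac{n}{37p\log_2n}} .
$$

**Proof.** Let $k:=\lceil36\Lambda^2\rceil\le37\Lambda^2$ and $m:=\lfloor n/k\rfloor$. If $m\ge1$, Proposition 5.1 gives $\Delta_n(\Lambda)\ge3\cdot2^m\ge2^{n/k}$. If $m=0$, then $2^{n/k}\le\min\{2,2^{n/36}\}\le\sqrt n\le\Delta_n(\Lambda)$.

For the upper bound apply Proposition 3.1 with $\varepsilon=1$ and $k=\lfloor(\Lambda-1)^2\rfloor$. Here $\sqrt k+1\le\Lambda$, $k\ge\Lambda^2/8$ and $T=(k+1)^2\le\Lambda^4$. □

## 6. IPH rules and suprema of matrices

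In the notation of [1], $l(K,B)$ and $u(K,B)$ are the inradius and the circumradius of $K$. The cone generated by $\mathcal K^n_\kappa$ is
$$
\mathcal C^n_\kappa:=\{K\in\mathcal K^n:u(K,B)\le\kappa\,l(K,B)\}.
$$
An increasing rule on this cone is called ICR if $E(tK)\supseteq tE(K)$ for $0<t\le1$, and IPH if $E(tK)=tE(K)$ for all $t>0$. Neither requirement changes the order of the distortion.

**Theorem 6.1.** *The infimum of the distortions of IPH rules on $\mathcal C^n_\kappa$ lies between $D_n(\kappa)$ and $\sqrt2\,D_n(\kappa^2)$, and the same holds for ICR rules. For fixed $n\ge2$, both infima have exact order $(\log\kappa)^{n-1}$ as $\kappa\to\infty$.*

**Proof.** The lower bound follows by restriction. Let $E$ be an increasing rule on $\mathcal K^n_{\kappa^2}$ with distortion at most $D$. For $K\in\mathcal C^n_\kappa$ with inradius $r$, put
$$
Q^\sharp(K):=\frac1{\frac12+\log\kappa}\int_0^rs^2\,Q\bigl(s^{-1}K\cap\kappa^2B\bigr)\,\frac{ds}s .
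$$
The matrix $Q(s^{-1}K\cap\kappa^2B)$ is monotone in $s$, hence measurable. Both this matrix and $r$ increase with $K$, and a change of variable gives $Q^\sharp(tK)=t^2Q^\sharp(K)$. So $Q^\sharp$ defines an IPH rule.

From $rB\subseteq K\subseteq\kappa rB$ we get
$$
\min\{1,s\kappa/r\}\,K\subseteq K\cap s\kappa^2B\subseteq\min\{1,s\kappa^2/r\}\,K .
$$
For $\tau\ge1$ one has $\int_0^r\min\{1,s\tau/r\}^2\,ds/s=\frac12+\log\tau$. Therefore
$$
h_K(x)^2\le\langle Q^\sharp(K)x,x\rangle\le2D^2h_K(x)^2\qquad(x\in\mathbb R^n).
$$
The last assertion follows from (8). □

The representations in [1] rest on the existence of suprema. We finish by measuring how closely this operation can be imitated for matrices.

**Definition 6.2.** Let $R\ge2$. An *$M$-supremum* assigns a symmetric matrix $J(\mathcal S)$ to every nonempty set $\mathcal S$ of symmetric $n\times n$ matrices between $I$ and $RI$, in such a way that:

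(*i*) $J(\mathcal S)$ is an upper bound of $\mathcal S$;

(*ii*) $J(\mathcal S)\preceq MP$ for every upper bound $P$ of $\mathcal S$;

(*iii*) $\mathcal S\subseteq\mathcal S'$ implies $J(\mathcal S)\preceq J(\mathcal S')$.

The infimum of all $M$ for which an $M$-supremum exists is denoted by $M_n(R)$.

**Corollary 6.3.** *One has*
$$
\tfrac12D_n(\sqrt{R-1})^2\le M_n(R)\le D_n(\sqrt R)^2.
$$
*Hence, for fixed $n\ge2$, $M_n(R)$ has exact order $(\log R)^{2n-2}$ as $R\to\infty$.*

**Proof.** For the upper bound let $K(\mathcal S)$ be the closed convex hull of the ellipsoids $S^{1/2}B$, $S\in\mathcal S$. It belongs to $\mathcal K^n_{\sqrt R}$, increases with $\mathcal S$, and lies in $P^{1/2}B$ for every upper bound $P$. An increasing rule with distortion at most $D$ thus gives the $D^2$-supremum $J(\mathcal S):=Q(K(\mathcal S))$.

Conversely, let $J$ be an $M$-supremum and $\kappa:=\sqrt{R-1}$. For $K\in\mathcal K^n_\kappa$ put
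$$
Q(K):=J(\{I+xx^{\mathsf T}:x\in K\}).
$$
This rule is increasing, and $K\subseteq E(K)$. For a unit vector $v$ and $\eta>0$, the matrix
$$
P:=I+(1+\eta)h_K(v)^2\,vv^{\mathsf T}+(1+\eta^{-1})\kappa^2(I-vv^{\mathsf T})
$$
is an upper bound of $\{I+xx^{\mathsf T}:x\in K\}$, because $(s+t)^2\le(1+\eta)s^2+(1+\eta^{-1})t^2$. Using (*ii*) and letting $\eta\to0$, we obtain
$$
\langle Q(K)v,v\rangle\le M\bigl(1+h_K(v)^2\bigr)\le2M\,h_K(v)^2 .
$$
Hence $D_n(\kappa)^2\le2M$. The last assertion follows from (8). □
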